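# Instance-Optimal Learning Rates for Regularized Least-Squares Algorithms under Arbitrary Marginal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares regression with Sobolev kernels is known to be rate optimal when the inputs are spread evenly over a domain or a manifold. We remove all assumptions on the marginal distribution. For $s$-Hölder regression functions and every probability measure $\nu$ on $\mathbb R^d$, we show that the minimax risk equals a penalized quantization error of $\nu$, up to constants that depend neither on $\nu$ nor on the sample size $n$. If $s$ is not an integer, regularized least squares in the Sobolev space of order $s+d/2$ attains this risk with the fixed parameter $\lambda=1/n$. The same predictor has optimal rate exponents in the stronger power norms. Both conditions are necessary. In particular, every other Sobolev order loses a power of $n$ on multifractal Bernoulli measures, for every choice of $\lambda$.

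## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^d\times\mathbb R$ with marginal $\nu$ and regression function $f_P^*$. The least-squares support vector machine (LS-SVM) over a reproducing kernel Hilbert space (RKHS) $H$ is

$$f_{D,\lambda}=\operatorname*{arg\,min}_{f\in H}\Big\{\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\Big\}.\tag{1}$$

Fischer and Steinwart [5] derived learning rates for (1) in a scale of norms between $L_2(\nu)$ and $H$, including the hard scenario $f_P^*\notin H$. Their hypotheses are an eigenvalue decay, a source condition, and an embedding property, and all three depend on $\nu$. They verify them for Sobolev spaces $H^r$ when $\nu$ has a density bounded above and below on a smooth domain. There the optimal $L_2$-rate for smoothness $s$ is $n^{-2s/(2s+d)}$, and every order $r>\max\{s,d/2\}$ attains it.

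Marginals may instead be clustered, heavy tailed, or singular. Work on intrinsic dimension typically bounds the risk by a single dimension of the support, and such a bound need not be sharp for the marginal at hand. We ask what the minimax risk is for a *given* $\nu$, and whether (1) attains it.

The answer involves the penalized quantization error

$$\mathcal Q_\nu(\lambda):=\inf_{A\subset\mathbb R^d\text{ finite}}\Big\{\lambda|A|+\int d_A^{2s}\,d\nu\Big\},\qquad d_A(x):=\min\{1,\operatorname{dist}(x,A)\},\tag{2}$$

where $d_\emptyset=1$. Our main results for $s$-Hölder targets are as follows.

1. For every $\nu$ and $n$, the minimax $L_2(\nu)$-risk is equivalent to $\mathcal Q_\nu(1/n)$.
2. If $s\notin\mathbb N$, the LS-SVM with $H=H^{s+d/2}$ and $\lambda=1/n$ attains this risk. Up to one constant, it is as good as the best method designed for $\nu$.
3. No other pair $(s,r)$ has this property. In particular, the freedom in choosing $r$ found in [5] does not extend to general marginals.

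The main step is to show that the effective dimension and the approximation error of Hölder functions are both controlled by (2). The source condition then follows from the eigenvalue decay, and no embedding property is needed.

Section 2 fixes notation and Section 3 states the results. Section 4 evaluates (2) in examples, Section 5 discusses earlier work, and Section 6 contains the proofs.

## 2 Preliminaries

We write $U(x,h)$ for an open Euclidean ball and $D^j$ for any partial derivative of order $j$. Fix $s>0$ and let $\underline s$ be the largest integer strictly below $s$. The space $C^s$ consists of the functions on $\mathbb R^d$ with bounded derivatives up to order $\underline s$, those of order $\underline s$ being $(s-\underline s)$-Hölder. It carries the usual norm. The Taylor polynomial $T_af$ of degree $\underline s$ at $a$ satisfies

$$|D^j(f-T_af)(x)|\le C\|f\|_{C^s}|x-a|^{s-j},\qquad j\le\underline s.\tag{3}$$

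For $r>d/2$, the Sobolev space $H^r$ with squared norm $\int|\hat f(\xi)|^2(1+|\xi|^2)^r\,d\xi$ is the RKHS of a Matérn kernel $k$. Any fixed equivalent Hilbert norm may be used instead, so the length scale and a constant factor in $\lambda$ are arbitrary. Put $k_x:=k(x,\cdot)$ and $\kappa^2:=\sup_xk(x,x)$. Unless stated otherwise,

$$H:=H^{s+d/2}.$$

Let $\nu$ be any Borel probability measure on $\mathbb R^d$, and denote the inner product of $L_2(\nu)$ by $\langle\cdot,\cdot\rangle_\nu$. The operator $C_\nu:=\int k_x\otimes k_x\,d\nu$ on $H$ is trace class. Let $\mu_1\ge\mu_2\ge\dots$ be its positive eigenvalues, with eigenfunctions $e_i\in H$ normalized by $\|e_i\|_H^2=1/\mu_i$. Since $H$ is dense in $L_2(\nu)$, the $e_i$ form an orthonormal basis of $L_2(\nu)$. The *$\gamma$-power norm* is

$$\|f\|_\gamma^2:=\sum_i\mu_i^{-\gamma}\langle f,e_i\rangle_\nu^2\in[0,\infty],\qquad0\le\gamma<1 .$$

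For $\gamma=0$ this is the $L_2(\nu)$-norm. For $\gamma>0$ it is a norm of the real interpolation space $[L_2(\nu),H]_{\gamma,2}$, see [21]. From $\mu^{-\gamma}\le\lambda^{-\gamma}(1+\lambda/\mu)$ we get

$$\|g\|_\gamma^2\le\lambda^{-\gamma}\big(\|g\|_0^2+\lambda\|g\|_H^2\big),\qquad g\in H.\tag{4}$$

The *effective dimension* and the *approximation error* of $f\in L_2(\nu)$ are

$$\mathcal N_\nu(\lambda):=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad\mathcal A_f(\lambda):=\min_{g\in H}\big\{\|f-g\|_0^2+\lambda\|g\|_H^2\big\}=\sum_i\frac{\lambda\langle f,e_i\rangle_\nu^2}{\mu_i+\lambda}.$$

We denote the minimizer by $f_\lambda$. Up to a factor $2$, $\lambda\mathcal N_\nu(\lambda)$ equals $\sum_i\min\{\mu_i,\lambda\}$.

Constants in $\lesssim$ and $\asymp$ may depend on $d$, $s$, the norm of $H$, and the parameters $B,\sigma,\gamma$. They never depend on $n$ or $\lambda$. They depend on $\nu$ only when we treat a specific example.

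## 3 Main Results

Fix $B,\sigma>0$. Let $\mathcal P_\nu$ be the set of distributions with marginal $\nu$ such that a representative of $f_P^*$ satisfies

$$\|f_P^*\|_{C^s}\le B\tag{HOL}$$

and, for $\nu$-almost all $x$,

$$\int(y-f_P^*(x))^2\,P(dy|x)\le\sigma^2.\tag{VAR}$$

The minimax risk is

$$\mathcal R^*_\gamma(\nu,n):=\inf_{D\mapsto f_D}\ \sup_{P\in\mathcal P_\nu}\mathbb E\|f_D-f_P^*\|_\gamma^2 ,$$

where the learning method may depend on $\nu$. We write $\mathcal R_\gamma(\nu,n;r,\lambda)$ for the same supremum evaluated at the LS-SVM over $H^r$. Our lower bounds use only Gaussian noise.

**3.1 Theorem (Instance Optimality).** *Let $s\notin\mathbb N$. For all probability measures $\nu$ on $\mathbb R^d$ and all $n\ge1$,*

$$\mathcal R_0^*(\nu,n)\ \asymp\ \mathcal R_0\big(\nu,n;s+\tfrac d2,\tfrac1n\big)\ \asymp\ \mathcal Q_\nu(1/n),$$

*with constants independent of $\nu$ and $n$. For $s\in\mathbb N$ we still have $\mathcal R_0^*(\nu,n)\asymp\mathcal Q_\nu(1/n)$, and the risk of this LS-SVM is $\lesssim\log(en)\,\mathcal Q_\nu(1/n)$.*

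The theorem rests on a deterministic result. Define the local bandwidth

$$h_\lambda(x):=\sup\big\{0<h\le\tfrac12:\ h^{2s}\,\nu(U(x,h))\le\lambda\big\}.$$

Put $L_s(\lambda):=1$ for $s\notin\mathbb N$ and $L_s(\lambda):=\log(e/\lambda)$ for $s\in\mathbb N$.

**3.2 Theorem (Spectrum and Approximation).** *For all $s>0$, all $\nu$, $0<\lambda\le1$, and $f\in C^s$:*

*(i) $\mathcal Q_\nu(\lambda)\asymp\int h_\lambda^{2s}\,d\nu$.*

*(ii) $\mathcal Q_\nu(\lambda)\lesssim\lambda\mathcal N_\nu(\lambda)\lesssim L_s(\lambda)\,\mathcal Q_\nu(\lambda)$.*

*(iii) $\mathcal A_f(\lambda)\lesssim\|f\|_{C^s}^2\,\mathcal Q_\nu(\lambda)$.*

*(iv) $\|f\|_\beta^2\lesssim\|f\|_{C^s}^2\sum_i\mu_i^{1-\beta}$ for $0<\beta<1$.*

By (iv), the decay $\mu_i=O(i^{-1/p})$ implies the source condition of [5] for every $\beta<1-p$. Their embedding property $\|\cdot\|_{L_\infty(\nu)}\le C\|\cdot\|_\alpha$ may fail for every $\alpha<1$. This happens whenever $\nu$ has unbounded support, as bumps on unit balls of small mass show.

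The same predictor also converges in the stronger norms.

**3.3 Theorem ($\gamma$-Learning Rates).** *Let $s\notin\mathbb N$ and $0\le\gamma<1$. For all $\nu$ and $n$,*

$$\sum_i\mu_i^{-\gamma}\min\{\mu_i,\tfrac1n\}\ \lesssim\ \mathcal R_\gamma^*(\nu,n)\ \le\ \mathcal R_\gamma\big(\nu,n;s+\tfrac d2,\tfrac1n\big)\ \lesssim\ \sum_i\min\{\mu_i,\tfrac1n\}^{1-\gamma}.\tag{5}$$

*For each $\nu$ and $0<p<1-\gamma$, the following are equivalent:*

*(a) $\mathcal Q_\nu(\lambda)=O(\lambda^{1-p})$ as $\lambda\to0$.*

*(b) $\mu_i=O(i^{-1/p})$.*

*(c) Some learning method has the $\gamma$-rate $n^{-(1-p-\gamma)}$ on $\mathcal P_\nu$.*

*(d) The LS-SVM over $H^{s+d/2}$ with $\lambda=1/n$ has this rate.*

If the support of $\nu$ is infinite, taking $n=\lceil1/\mu_i\rceil$ in (5) excludes rates faster than $n^{-(1-\gamma)}$. Hence the LS-SVM has the optimal rate exponent for all such $\nu$ and all $\gamma$ at once. For $\gamma>0$ we do not claim optimality up to a constant at every single $n$.

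To state the converse, let $w_1,\dots,w_{2^d}>0$ sum to one. The associated *Bernoulli measure* on $[0,1)^d$ divides the mass of each dyadic cube among its $2^d$ children in these proportions.

**3.4 Theorem (Necessity).**

*(i) Let $s>0$, $r>d/2$, and $r\ne s+d/2$. For every Bernoulli measure $\nu$ whose weights are not all equal, there is an $\eta>0$ such that, for all large $n$,*

$$\inf_{\lambda>0}\mathcal R_0(\nu,n;r,\lambda)\ \ge\ n^{\eta}\,\mathcal R_0^*(\nu,n).$$

*(ii) If $s\in\mathbb N$ and $r=s+d/2$, then $\inf_\lambda\mathcal R_0(\nu,n;r,\lambda)/\mathcal R_0^*(\nu,n)$ is unbounded in $(\nu,n)$.*

*Consequently, the LS-SVM over $H^r$ can be tuned to be minimax optimal up to one constant for all $\nu$ and $n$ if and only if $r=s+d/2$ and $s\notin\mathbb N$.*

**3.5 Remark (Unknown Smoothness).** These results suggest validating $r$ instead of $\lambda$. Suppose $|y|\le B$. On one half of the data, train the predictors of Theorem 3.1, with the standard norms, for $s'\in\{j/\log n:1\le j\le\log^2n\}$. Clip them to $[-B,B]$ and select one on the other half.

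By [9, Theorem 7.1], the resulting risk is at most twice the smallest candidate risk plus $O(\log\log n/n)$. For $s-1/\log n\le s'\le s$ we have $d_A^{2s'}\le1/n+e^{1/s'}d_A^{2s}$. Moreover, the constants in our upper bound are locally bounded in $s\notin\mathbb N$. So for every $s\notin\mathbb N$, every $\nu$, and $n\ge n_0(s)$, the risk is $\lesssim\mathcal Q_\nu(1/n)+\log\log n/n$.

## 4 Examples: Manifolds, Heavy Tails, and Multifractals

The corollaries in this section concern $s\notin\mathbb N$ and one predictor, namely $f_{D,1/n}$ over $H^{s+d/2}$.

Suppose first that, for some $d_0>0$ and every $\varepsilon\le1$, the support of $\nu$ can be covered by $C\varepsilon^{-d_0}$ balls of radius $\varepsilon$. Using their centers in (2) gives $\mathcal Q_\nu(\lambda)\lesssim\lambda^{2s/(2s+d_0)}$.

Suppose in addition that $\nu$ dominates a positive multiple of the volume measure of $X$. Here $X$ is a compact smooth $d_0$-dimensional submanifold, or a smooth bounded domain if $d_0=d$. Restriction to $X$ then maps $L_2(\nu)$ to $L_2(X)$ and, by the trace theorem, $H$ to $H^{s+d_0/2}(X)$. Interpolation gives $\|\cdot\|_{H^t(X)}\lesssim\|\cdot\|_\gamma$ for $\gamma=t/(s+d_0/2)$, so Theorem 3.3 also controls derivatives.

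**4.1 Corollary (Sobolev Norm Rates).** *Under the covering assumption the predictor has the $L_2$-rate $n^{-2s/(2s+d_0)}$. Under both assumptions, for $0\le t<s$,*

$$\sup_{P\in\mathcal P_\nu}\mathbb E\|f_{D,1/n}-f_P^*\|_{H^t(X)}^2\lesssim n^{-\frac{s-t}{s+d_0/2}}.$$

Next, let $\nu$ have a density $\rho(x)\asymp(1+|x|)^{-d-a}$ with $a>0$. Then $h_\lambda\asymp\min\{1,(\lambda/\rho)^{1/(2s+d)}\}$, and integrating in Theorem 3.2(i) yields the following.

**4.2 Corollary (Heavy Tails).** *The minimax $L_2$-risk and the worst-case risk of the predictor are both of order*

$$n^{-\frac{2s}{2s+d}}\ \text{ if }a>2s,\qquad n^{-\frac{2s}{2s+d}}\log n\ \text{ if }a=2s,\qquad n^{-\frac a{a+d}}\ \text{ if }a<2s.$$

Finally, let $\nu$ be a Bernoulli measure. Put $\tau(q):=\log_2\sum_iw_i^q$ and let $p\in(0,1)$ solve $\tau(p)=2sp$. For $\lambda\le1$, consider the maximal dyadic cubes $R$ whose side length $\ell_R$ satisfies $\nu(R)\ell_R^{2s}\le\lambda$. Each has $\nu(R)\ell_R^{2s}\asymp\lambda$, and the numbers $(\nu(R)\ell_R^{2s})^p$ sum to one. Hence there are $\asymp\lambda^{-p}$ such cubes.

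Their centers bound (2) from above. The concentric balls of radius $\ell_R/4$ bound it from below by Lemma 6.1. Thus, for every $s>0$,

$$\mathcal Q_\nu(\lambda)\asymp\lambda^{1-p}.\tag{6}$$

**4.3 Corollary (Multifractal Marginals).** *The minimax $L_2$-risk and the worst-case risk of the predictor are both of order $n^{-2s/(2s+d_s)}$, where $d_s:=\tau(p)/(1-p)$.*

For unequal weights $\tau$ is strictly convex. Then $d_s$ lies strictly between the Hausdorff dimension $-\tau'(1)$ of $\nu$ and the dimension $d$ of its support, and it varies with $s$. No single dimension describes the learning rates of such a marginal.

## 5 Comparison

Table 1 lists related $L_2$-rates, ignoring logarithmic factors and restrictions on $s$.

| Articles | Method | Marginal | Rate |
|---|---|---|---|
| [5] | Sobolev LS-SVM | density bounded above and below | $n^{-2s/(2s+d)}$ |
| [23] | Matérn process | bounded support | $n^{-2s/(2s+d)}$ |
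| [20, 24] | Gaussian processes | on a $d_0$-manifold | $n^{-2s/(2s+d_0)}$ |
| [10, 18] | Gaussian LS-SVM, neural networks | box dimension $d_0$ | $n^{-2s/(2s+d_0)}$ |
| this paper | Sobolev LS-SVM | arbitrary | $\mathcal Q_\nu(1/n)$, sharp for each $\nu$ and $n$ |

*Table 1: Learning rates for targets of smoothness $s$.*

**Learning rates.** Each earlier rate in the table is an upper bound for $\mathcal Q_\nu(1/n)$. Corollary 4.3 shows that the box dimension bound can miss the minimax risk by a power of $n$. The recent bounds of Takhanov [22] are also expressed through dimensions of the support. Unbounded inputs are studied under moment conditions in [13], and rates governed by the local mass of the design appear in [6, 14].

Matching the Matérn smoothness to that of the target is classical for Gaussian processes [20, 23]. Theorems 3.1 and 3.4 show that this choice works for all marginals simultaneously, and that tuning $\lambda$ cannot replace it.

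Near-optimal linear methods are known for hyperrectangles in the sequence model [3] and for ellipsoids under general designs [19]. Neither result applies here, since the Hölder ball is a hyperrectangle in a wavelet basis that can be arbitrarily far from orthogonal in $L_2(\nu)$.

Our results do not contain those of [5], which hold with high probability and allow targets in $B^s_{2,2}$. For $s\le d/2$ such targets need not be defined $\nu$-almost everywhere, which is why we use Hölder classes. Our constants depend on the ambient dimension $d$.

**Eigenvalues and quantization.** The number $d_s$ is the quantization dimension of order $2s$, see [8]. Kesseböhmer, Niemann, and Zhu [11, 12] related the polynomial orders of Sobolev widths and of quantization errors to the $L^q$-spectrum of $\nu$. On the level of exponents, their work anticipates Theorem 3.2(ii). We need a two-sided bound that is uniform in $\nu$ and $\lambda$.

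**Techniques.** Problem (2) is a facility location problem, and Lemma 6.1 adapts the radii and the greedy selection of [1, 15]. Lemma 6.2 combines Whitney's extension method with the linear count of interacting pairs familiar from [2, 4]. Lemma 6.3 is a leave-one-out argument in the manner of Mourtada and Rosasco [17]. The minimax lower bounds use the van Trees inequality [7].

## 6 Proofs

A *packing* is a finite family $(x_j,h_j)$ with $0<h_j\le1$ such that the balls $U(x_j,2h_j)$ are disjoint. Put

$$\Pi_\nu(\lambda):=\sup_{\text{packings}}\ \sum_j\min\big\{\lambda,\ h_j^{2s}\nu(U(x_j,h_j))\big\}.$$

Fix a smooth $\varphi$ that equals $1$ on the closed unit ball and has compact support in $U(0,2)$. The bumps $\psi_j:=h_j^s\varphi((\cdot-x_j)/h_j)$ of a packing have disjoint supports. Scaling and Lemma A.1 give

$$\|\psi_j\|_0^2\ge h_j^{2s}\nu(U(x_j,h_j)),\qquad\Big\|\sum_j\theta_j\psi_j\Big\|_{C^s}\lesssim\max_j|\theta_j|,\qquad\Big\|\sum_j\theta_j\psi_j\Big\|_H^2\lesssim\sum_j\theta_j^2.\tag{7}$$

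### 6.1 Some Bounds

**6.1 Lemma.** *For all $\nu$ and $\lambda>0$ we have $\Pi_\nu(\lambda)\le\mathcal Q_\nu(\lambda)\lesssim\int h_\lambda^{2s}\,d\nu\lesssim\Pi_\nu(\lambda)$.*

*Proof.* Take a packing and a finite set $A$. For each $j$, either $U(x_j,2h_j)$ contains a point of $A$, or $d_A\ge h_j$ on $U(x_j,h_j)$. This proves the first inequality.

Write $h:=h_\lambda$. Then $h\ge\min\{1/2,\lambda^{1/(2s)}\}$ and $h(x)^{2s}\nu(U(x,h(x)))\le\lambda$. The inclusion $U(y,u-|x-y|)\subset U(x,u)$ shows that $h$ is $1$-Lipschitz. For $x\in E:=\{h<1/2\}$,

$$(2h(x))^{2s}\,\nu\big(U(x,2h(x))\big)>\lambda.\tag{8}$$

*Second inequality.* We select points of $E$ successively. Call $x\in E$ available if $U(x,4h(x))$ is disjoint from $U(a,4h(a))$ for every point $a$ selected so far. Select an available point at which $h$ is at most twice its infimum over all available points. By (8), each selected ball has mass above $\lambda$, so the procedure ends with a finite set $A$.

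For $x\in E$, let $a(x)$ be the point whose selection made $x$ unavailable. Then $h(a(x))\le2h(x)$ and $|x-a(x)|<12h(x)$. Since $d_A\le1=2h$ outside $E$, we get $d_A\le12h$ everywhere.

Moreover, $h\ge h(a)/6$ on $U(a,2h(a))$ for every $a\in A$. Indeed, a point $x$ violating this would lie in $E$ and satisfy $a(x)\ne a$ and $|a(x)-a|<4h(a)$, contradicting disjointness. Now (8) gives $\lambda\le12^{2s}\int_{U(a,2h(a))}h^{2s}d\nu$. Summing over $a$ yields $\mathcal Q_\nu(\lambda)\le2\cdot12^{2s}\int h^{2s}d\nu$.

*Third inequality.* Choose a maximal family $(x_j)$ in $\mathbb R^d$ such that the balls $U(x_j,h_j/20)$ are disjoint, where $h_j:=h(x_j)$. By maximality and the Lipschitz property, the balls $U(x_j,h_j/4)$ cover $\mathbb R^d$. Hence

$$\int h^{2s}\,d\nu\le5^{2s}\sum_j(h_j/4)^{2s}\,\nu\big(U(x_j,h_j/4)\big),$$

and each summand is at most $\lambda$.

If $U(x_i,h_i/2)$ meets $U(x_j,h_j/2)$, then $1/3\le h_i/h_j\le3$. By comparing volumes, each of these balls meets at most $C_d$ others. They therefore split into $C_d+1$ disjoint families, and each family contributes at most $\Pi_\nu(\lambda)$ to the sum. ∎

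The next lemma is the key to the approximation error. Its bound on $\|g\|_H$ depends only on the number of points, however they are clustered.

**6.2 Lemma (Sparse Interpolation).** *For every finite $A\subset\mathbb R^d$ and every $f$ with $\|f\|_{C^s}\le1$, there is a $g\in H$ with*

$$\|g\|_H^2\lesssim|A|\qquad\text{and}\qquad|f-g|\lesssim d_A^s\ \text{ on }\mathbb R^d.$$

*Proof.* For $A=\emptyset$ take $g=0$. Otherwise choose $A_0\subset A_1\subset\dots\subset A$, where $A_l$ is a maximal subset with mutual distances at least $2^{-l}$. Every point of $A$ is within $2^{-l}$ of $A_l$.

Fix a smooth $\vartheta:\mathbb R^d\to[0,1]$ with $\vartheta=1$ for $|x|\le3$ and $\vartheta=0$ for $|x|\ge4$. Order $A$ arbitrarily and put, for $a\in A_l$,

$$\phi_{l,a}:=\vartheta(2^l(\cdot-a))\prod_{a'\in A_l,\ a'<a}\big(1-\vartheta(2^l(\cdot-a'))\big).$$

Near any point only boundedly many factors differ from $1$, so $|D^j\phi_{l,a}|\le C_j2^{lj}$. Define

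$$\chi_l:=\sum_{a\in A_l}\phi_{l,a},\qquad g_l:=\sum_{a\in A_l}\phi_{l,a}\,T_af.$$

Since $\chi_l=1-\prod_{a\in A_l}(1-\vartheta(2^l(\cdot-a)))$, we have $0\le\chi_l\le1$, and $\chi_l(x)=1$ whenever $\operatorname{dist}(x,A)\le2^{1-l}$. In particular, $\chi_l=1$ on the support of every $\phi_{l+1,b}$. Therefore

$$g_{l+1}-\chi_{l+1}g_l=\sum_{a\in A_l,\ b\in A_{l+1}}\phi_{l,a}\,\phi_{l+1,b}\,(T_bf-T_af).\tag{9}$$

*Counting the terms.* A term in (9) vanishes unless $a\ne b$ and $|a-b|\le6\cdot2^{-l}$. In that case, if $l\ge3$, the points $a$ and $b$ cannot both belong to $A_{l-3}$. So one of them enters the sequence $(A_j)$ at a level between $l-2$ and $l+1$, and for $l\le2$ this holds trivially. Charge the triple $(l,a,b)$ to that point.

A point is charged for at most four values of $l$. For each of them it has boundedly many partners, because $A_{l+1}$ is $2^{-l-1}$-separated. Thus there are $\lesssim|A|$ nonzero terms over all levels together. Set

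$$g:=g_0+\sum_{l\ge0}(g_{l+1}-\chi_{l+1}g_l).$$

*The norm.* By (3), $|D^j(T_bf-T_af)|\lesssim2^{l(j-s)}$ on the support of $\phi_{l,a}\phi_{l+1,b}$ for $j\le\underline s$. Higher derivatives vanish. So every term in (9) is an atom of level $l$ in the sense of Lemma A.1, and every $\phi_{0,a}T_af$ is an atom of level $0$. The atoms of each level have bounded overlap. Lemma A.1 gives $\|g\|_H^2\lesssim|A|$.

*The error.* For all large $L$ we have $g=\sum_{l<L}(1-\chi_{l+1})g_l+g_L$. Since also $\chi_0=\sum_{l<L}(1-\chi_{l+1})\chi_l+\chi_L$,

$$f-g=(1-\chi_0)f+\sum_{l<L}(1-\chi_{l+1})(\chi_lf-g_l)+(\chi_Lf-g_L).$$

By (3), $|\chi_lf-g_l|\lesssim2^{-ls}$. The $l$-th summand vanishes unless $\operatorname{dist}(x,A)>2^{-l}$, and the first term vanishes unless $d_A(x)=1$. Summing the geometric series and letting $L\to\infty$ finishes the proof. ∎

*Proof of Theorem 3.2.* Part (i) is contained in Lemma 6.1, and Part (iii) follows from Lemma 6.2.

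For the lower bound in (ii), order the bumps of a packing so that $\|\psi_j\|_0$ is non-increasing. They are orthogonal in $L_2(\nu)$. By (7), $\|g\|_0^2\gtrsim\|\psi_i\|_0^2\|g\|_H^2$ on the span of $\psi_1,\dots,\psi_i$. The min-max principle gives $\mu_i\gtrsim\|\psi_i\|_0^2$. Hence $\lambda\mathcal N_\nu(\lambda)\gtrsim\Pi_\nu(\lambda)\gtrsim\mathcal Q_\nu(\lambda)$.

For the upper bound, let $g\in H$ and $0<h:=|x-a|\le1$. Fourier inversion and the Cauchy–Schwarz inequality give

$$|g(x)-T_ag(x)|^2\lesssim\|g\|_H^2\int\frac{\min\{(h|\xi|)^{2\underline s+2},(h|\xi|)^{2\underline s}\}}{(1+|\xi|^2)^{s+d/2}}\,d\xi\lesssim\|g\|_H^2\,h^{2s}L_s(h).$$

Given $A$, let $\Gamma$ be the orthogonal projection onto $\{g\in H:T_ag=0\text{ for all }a\in A\}$. This space has codimension $m\lesssim|A|$. The last estimate and $\|k_x\|_H\le\kappa$ show that $\|\Gamma k_x\|_H^2\lesssim d_A(x)^{2s}L_s(d_A(x))$. By Ky Fan's principle,

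$$\sum_{i>m}\mu_i\le\operatorname{tr}(\Gamma C_\nu\Gamma)=\int\|\Gamma k_x\|_H^2\,d\nu\lesssim\int d_A^{2s}L_s(d_A)\,d\nu.\tag{10}$$

Distinguishing $d_A^s\ge\lambda$ from $d_A^s<\lambda$ gives $d_A^{2s}L_s(d_A)\lesssim L_s(\lambda)d_A^{2s}+\lambda$. Part (ii) now follows from $\lambda\mathcal N_\nu(\lambda)\le m\lambda+\sum_{i>m}\mu_i$ and $\lambda\le\mathcal Q_\nu(\lambda)$.

Parts (ii) and (iii) give $\mathcal A_f(u)\lesssim\|f\|_{C^s}^2\,u\mathcal N_\nu(u)$ for $u\le1$. This extends to $u>1$, because $\mathcal A_f(u)\le\|f\|_0^2$ and $u\mathcal N_\nu(u)\ge\mathcal N_\nu(1)\gtrsim1$. In other words,

$$\sum_i\frac{\langle f,e_i\rangle_\nu^2}{\mu_i+u}\lesssim\|f\|_{C^s}^2\sum_i\frac{\mu_i}{\mu_i+u},\qquad u>0.\tag{11}$$

Integrating against $u^{-\beta}du$ over $(0,\infty)$ proves (iv). ∎

### 6.2 Upper Rates

**6.3 Lemma (Error Control).** *Let (VAR) hold, $f:=f_P^*\in L_2(\nu)$, and $\lambda=1/n$. Then*

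$$\mathbb E\big[\|f_{D,\lambda}-f\|_0^2+\lambda\|f_{D,\lambda}\|_H^2\big]\lesssim\mathcal A_f(\lambda)+\sigma^2\lambda\mathcal N_\nu(\lambda).$$

*Proof.* Draw a further point $x_{n+1}\sim\nu$. For $m\in\{n,n+1\}$ put

$$\Sigma_m:=\sum_{i\le m}k_{x_i}\otimes k_{x_i},\qquad W_m:=(\Sigma_m+1)^{-1},\qquad u_m:=W_m\sum_{i\le m}f(x_i)k_{x_i}.$$

Then $f_{D,\lambda}=u_n+v$ with $v:=W_n\sum_{i\le n}(y_i-f(x_i))k_{x_i}$. Write $x:=x_{n+1}$ and $\ell:=\langle k_x,W_nk_x\rangle_H\le\kappa^2$. The Sherman–Morrison formula gives

$$\ell=(1+\ell)\langle k_x,W_{n+1}k_x\rangle_H,\qquad(u_n-f)(x)=(1+\ell)(u_{n+1}-f)(x).\tag{12}$$

The function $u_m$ minimizes $\sum_{i\le m}(g-f)^2(x_i)+\|g\|_H^2$ over $g\in H$. Comparing with $g=f_\lambda$ gives $\lambda\mathbb E\|u_n\|_H^2\le\mathcal A_f(\lambda)$. Together with (12) and exchangeability, the same comparison gives

$$\mathbb E\|u_n-f\|_0^2\le\frac{(1+\kappa^2)^2}{n+1}\,\mathbb E\sum_{i\le n+1}(u_{n+1}-f)^2(x_i)\le(1+\kappa^2)^2\mathcal A_f(\lambda).$$

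Given the inputs, $v$ is centered with covariance at most $\sigma^2W_n\Sigma_nW_n$. This operator is dominated by both $\sigma^2W_n$ and $\sigma^2\Sigma_nW_n$. Since $\Sigma\mapsto\operatorname{tr}(\Sigma(\Sigma+1)^{-1})$ is concave, $\mathbb E\operatorname{tr}(\Sigma_mW_m)\le\mathcal N_\nu(1/m)$. Hence $\mathbb E\|v\|_H^2\le\sigma^2\mathcal N_\nu(\lambda)$. By (12) and exchangeability,

$$\mathbb E\|v\|_0^2\le\sigma^2\,\mathbb E\ell\le\frac{\sigma^2(1+\kappa^2)}{n+1}\,\mathcal N_\nu\Big(\frac1{n+1}\Big)\le\sigma^2(1+\kappa^2)\,\lambda\mathcal N_\nu(\lambda).$$

The last step uses that $u\mapsto u\mathcal N_\nu(u)$ is increasing. ∎

*Proof of the upper bounds in Theorems 3.1 and 3.3.* Let $\lambda=1/n$ and $f=f_P^*$. For $\gamma=0$, the bounds for the LS-SVM follow from Lemma 6.3 and Theorem 3.2.

Let $0<\gamma<1$. By (4), Lemma 6.3, and (11),

$$\mathbb E\|f_{D,\lambda}-f_\lambda\|_\gamma^2\lesssim\lambda^{1-\gamma}\mathcal N_\nu(\lambda)\le\sum_i\min\{\mu_i,\lambda\}^{1-\gamma}.$$

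The function $J(\mu):=\int_0^\lambda u^{-\gamma}(\mu+u)^{-1}du$ satisfies $\mu J(\mu)\asymp\min\{\mu,\lambda\}^{1-\gamma}$. Integrating (11) against $u^{-\gamma}du$ over $(0,\lambda)$ therefore yields

$$\|f_\lambda-f\|_\gamma^2=\sum_i\frac{\lambda^2\mu_i^{-\gamma}}{(\mu_i+\lambda)^2}\langle f,e_i\rangle_\nu^2\lesssim\sum_iJ(\mu_i)\langle f,e_i\rangle_\nu^2\lesssim\sum_i\min\{\mu_i,\lambda\}^{1-\gamma}.$$

It remains to prove $\mathcal R_0^*\lesssim\mathcal Q_\nu(1/n)$ for $s\in\mathbb N$. Given $A$, partition $\{d_A<1\}$ according to a nearest point of $A$. Consider the functions that are polynomials of degree at most $\underline s$ on each cell and vanish elsewhere. They form a space of dimension $\lesssim|A|$, whose squared $L_2(\nu)$-distance from $f$ is $\lesssim\int d_A^{2s}d\nu$ by (3). Estimate the coefficients of $f$ in an $L_2(\nu)$-orthonormal basis of this space by empirical means. Each estimate has variance at most $(B^2+\sigma^2)/n$. Optimizing over $A$ proves the claim. ∎

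### 6.3 Lower Rates

*Proof of the lower bound in Theorem 3.1.* Take the bumps of a packing and discard those with $\|\psi_j\|_0=0$. By (7), there is a constant $b>0$ such that $\sum_j\theta_j\psi_j$ satisfies (HOL) whenever all $|\theta_j|\le b$. Apply Lemma A.2 with $e=\psi_j/\|\psi_j\|_0$ and $c$ the $j$-th unit vector. Bessel's inequality gives

$$\mathcal R_0^*(\nu,n)\ge\sum_j\frac{\|\psi_j\|_0^2}{n\sigma^{-2}\|\psi_j\|_0^2+\pi^2b^{-2}}\gtrsim\sum_j\min\Big\{\frac1n,\|\psi_j\|_0^2\Big\}.$$

Taking the supremum over packings and using Lemma 6.1 proves the bound for every $s>0$. ∎

*End of the proof of Theorem 3.3.* Let $(\psi_j)$ be the wavelet basis of Theorem A.3. Again there is a constant $b>0$ such that all finite sums with $|\theta_j|\le b$ satisfy (HOL). Let $V_J$ be the span of the first $J$ wavelets. For $g=\sum_jc_j\psi_j$ we have $|c|^2\lesssim\|g\|_H^2$. Lemma A.2, applied with each $e=e_i$, gives

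$$\mathcal R_\gamma^*(\nu,n)\gtrsim\sum_i\mu_i^{-\gamma}\sup_{0\ne g\in V_J}\frac{\langle g,e_i\rangle_\nu^2}{n\|g\|_0^2+\|g\|_H^2}.$$

The union of the $V_J$ is dense in $H$. As $J\to\infty$, the $i$-th supremum therefore increases to at least the value at $g=e_i$, which is $(n+1/\mu_i)^{-1}$. Monotone convergence proves the first inequality in (5).

We turn to the equivalences. By Theorem 3.2(ii), (a) says that $\sum_i\min\{\mu_i,\lambda\}=O(\lambda^{1-p})$. This follows from (b) by summation, and it implies (b) on taking $\lambda=\mu_i$. Since $(1-\gamma)/p>1$, (b) and the upper bound in (5) give (d), and (d) implies (c). Under (c), the lower bound in (5) shows that $O(n^p)$ eigenvalues lie in $(1/n,2/n]$. Summing over dyadic $n$ gives (b). ∎

### 6.4 Other Sobolev Orders

In this subsection the hypothesis space is $H^r$ with $r=t+d/2$ and $t>0$, and the noise is $\mathcal N(0,\sigma^2)$. For points $x_1,\dots,x_N$ with Gram matrix $\mathbf K$, let $S:=\mathbf K(\mathbf K+n\lambda)^{-1}$. For $z\in\mathbb R^N$,

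$$\langle z,(1-S)z\rangle=\min_{u\in H^r}\Big\{\sum_i(z_i-u(x_i))^2+n\lambda\|u\|_{H^r}^2\Big\}.$$

If $z=(g(x_i))_i$ with $g\in H^r$, the choice $u=g/2$ shows

$$n\lambda\|g\|_{H^r}^2\le|z|^2\quad\Longrightarrow\quad\langle z,Sz\rangle\ge|z|^2/2.\tag{13}$$

**6.4 Lemma.** *Let $\nu_0$ be a probability measure on $[0,1)^d$ that charges every open subcube. There are $c,C>0$, independent of $\nu,n,\lambda,M,\ell,w$, with the following property. Suppose that on each of $M$ disjoint cubes of side $\ell\le1$, the measure $\nu$ is $w$ times the rescaled copy of $\nu_0$, and that $nw\ge C$.*

*(a) If $\lambda\ge w\ell^{2t}$, then $\mathcal R_0(\nu,n;r,\lambda)\ge cMw\ell^{2s}$.*

*(b) If $\lambda\le cw\ell^{2t}$, then $\mathcal R_0(\nu,n;r,\lambda)\ge cM/n$.*

*Proof.* Draw $N=n+1$ observations. The LS-SVM trained without the $i$-th one predicts $(1-S_{ii})^{-1}\sum_{j\ne i}S_{ij}y_j$ at $x_i$. Split the risk for a target $f$ into the expected squared bias and the expected variance, both taken conditionally on the inputs. Since $0\le S_{ii}<1$, exchangeability gives

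$$\text{bias term}\ge\frac1N\,\mathbb E\big|(1-S)(f(x_i))_i\big|^2,\qquad\text{variance term}\ge\frac{\sigma^2}N\,\mathbb E\sum_{i\ne j}S_{ij}^2.\tag{14}$$

*A local trace bound.* Fix one of the cubes $R$ and put $I:=\{i:x_i\in R\}$. Split $g\in H^r$ into its frequencies above and below $1/\ell$. By Cauchy–Schwarz, the high part is uniformly $\lesssim\ell^t\|g\|_{H^r}$. For an integer $j>t$, the $j$-th derivatives of the low part are uniformly $\lesssim\ell^{t-j}\|g\|_{H^r}$. By Taylor's theorem, $\sup_R|g|\lesssim\ell^t\|g\|_{H^r}$ on a subspace of bounded codimension.

The $I\times I$ block of $(\mathbf K+n\lambda)^{-1}$ dominates $(\mathbf K_{II}+n\lambda)^{-1}$. Arguing as in (10), we obtain

$$\operatorname{tr}S_{II}\le\operatorname{tr}\big(\mathbf K_{II}(\mathbf K_{II}+n\lambda)^{-1}\big)\le c_1\Big(1+\frac{|I|\ell^{2t}}{n\lambda}\Big).\tag{15}$$

Fix $J:=\lceil10c_1\rceil$ nonzero smooth functions with values in $[0,1]$ and disjoint compact supports in $(0,1)^d$. Let $\varphi_{R,j}$ be their copies on $R$, and let $z_{R,j}:=(\varphi_{R,j}(x_i))_i$. By Chebyshev's inequality, for some $c_0>0$ and large $C$, the event

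$$E_R:=\big\{|I|\le4nw\ \text{ and }\ |z_{R,j}|^2\ge c_0nw\text{ for all }j\big\}$$

has probability at least $1/2$.

(a) On $E_R$, (15) gives $\operatorname{tr}S_{II}\le J/2$. The $J$ vectors $z_{R,j}$ are orthogonal and supported in $I$. One of them therefore satisfies $\langle z,Sz\rangle\le|z|^2/2$, and hence $|(1-S)z|\ge|z|/2$.

For a small constant $b$, all functions $f=b\ell^s\sum_{R,j}\pm\varphi_{R,j}$ satisfy (HOL). Averaged over independent signs, the bias bound in (14) becomes

$$\frac{b^2\ell^{2s}}N\sum_{R,j}\mathbb E|(1-S)z_{R,j}|^2\gtrsim Mw\ell^{2s}.$$

(b) The variance term equals $\sigma^2\mathbb E\operatorname{tr}(C_\nu\Sigma_n(\Sigma_n+n\lambda)^{-2})$, which is non-increasing in $\lambda$. It suffices to treat $\lambda=c_2w\ell^{2t}$ for one small constant $c_2$.

Since $\|\varphi_{R,1}\|_{H^r}^2\lesssim\ell^{-2t}$, we can choose $c_2$ such that (13) applies to $z=z_{R,1}$ on $E_R$. By (15), on this event and for large $C$,

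$$\sum_iS_{ii}z_i^2\le c_1(1+4/c_2)\le|z|^2/4.$$

So the off-diagonal part of $S_{II}$ has Frobenius norm at least $1/4$. Summing over $R$ in (14) proves (b). ∎

*Proof of Theorem 3.4(i).* By (6) and Theorem 3.1, $\mathcal R_0^*(\nu,n)\asymp n^{-(1-p)}$. We exhibit two families of cubes that require different values of $\lambda$.

Put $a(q):=-\tau'(q)>0$ and $F(q):=qa(q)+\tau(q)$. Then $F(q)$ is the base-2 entropy of the probability vector $(w_i^q2^{-\tau(q)})_i$. Round $j$ times this vector to integers with sum $j$, and consider the dyadic cubes of side $2^{-j}$ with these digit counts. By Stirling's formula, their number and their common mass satisfy

$$M\gtrsim j^{-C}2^{jF(q)},\qquad w\asymp2^{-ja(q)}.\tag{16}$$

Define

$$\Phi(q):=\frac{F(q)}{a(q)+2s},\qquad\zeta(q):=\frac{a(q)+2s}{a(q)+2t}.$$

Since $F(q)-p(a(q)+2s)=\tau(q)-\tau(p)-(q-p)\tau'(q)$, we have $\Phi(p\pm\varepsilon)=p+O(\varepsilon^2)$. On the other hand, $\zeta'(p)\ne0$, because $\tau''>0$ and $t\ne s$.

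Hence there is a $c_3>0$ such that, for small $\varepsilon$ and $\delta:=c_3\varepsilon$, no real number $v$ satisfies $|v\zeta(q)-1|<2\delta$ for both $q=p+\varepsilon$ and $q=p-\varepsilon$. Writing $\lambda=n^{-v}$, we are in one of the following cases for one of these two values of $q$.

*Case $v\zeta(q)\ge1+2\delta$.* Use (16) with $\ell=2^{-j}\asymp n^{-(1+\delta)/(a(q)+2s)}$. If $\varepsilon$ is small, then $nw\to\infty$. Moreover, $\lambda/(w\ell^{2t})\lesssim n^{-\delta/\zeta(q)}\to0$. Lemma 6.4(b) bounds the risk from below by a multiple of $n^{(1+\delta)\Phi(q)-1}(\log n)^{-C}$.

*Case $v\zeta(q)\le1-2\delta$.* Take $\ell\asymp n^{-(1-\delta)/(a(q)+2s)}$. Then $nw\to\infty$ and $w\ell^{2t}/\lambda\lesssim n^{-\delta/\zeta(q)}\to0$. Lemma 6.4(a) bounds the risk from below by a multiple of $n^{-(1-\delta)(1-\Phi(q))}(\log n)^{-C}$.

Both bounds are uniform in $\lambda$. Both exponents are at least $-(1-p)+\delta\min\{p,1-p\}-O(\varepsilon^2)$, which exceeds $-(1-p)$ for small $\varepsilon$. ∎

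*Proof of Theorem 3.4(ii).* Now $t=s\in\mathbb N$. Fix a large integer $m$. Put $b:=C_0m^2$ and $J:=2mb$, with an integer constant $C_0$ chosen below. Let $\nu_1,\dots,\nu_J$ be proportional to $4^{js}$ and sum to $1/2$.

For large $n$, put mass $\nu_j$ at $\xi_j:=(\varepsilon2^{-j},0,\dots,0)$, where $\varepsilon\le1$ is determined by $\nu_j|\xi_j|^{2s}=1/(nJ)$. Spread the remaining mass uniformly over a cube outside the unit ball whose side satisfies $\ell^{2s}=2m/n$. Using the origin and a grid of about $m^{d/(2s+d)}$ points of the cube in (2) gives

$$\mathcal R_0^*(\nu,n)\lesssim m^{d/(2s+d)}/n.$$

It thus suffices to show $\mathcal R_0(\nu,n;r,\lambda)\gtrsim m/n$ for all $\lambda$, with a constant independent of $m$. For $\lambda\ge m/n$ this is Lemma 6.4(a) with $M=1$ and $w=1/2$.

Let $\lambda\le m/n$, and denote the first coordinate of $x$ by $x^{(1)}$. Because $s$ is an integer, the functions $\psi_j(x):=(x^{(1)})^s\varphi(2^jx/\varepsilon)$, $1\le j\le J$, are atoms of distinct levels. They vanish on the cube, and

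$$\sum_j\theta_j\psi_j(\xi_i)=|\xi_i|^s(\theta_1+\dots+\theta_i).$$

Divide the indices into $m$ consecutive blocks of length $2b$. For each block, take the function with $\theta_j=1$ on its first half, $\theta_j=-1$ on its second half, and $\theta_j=0$ elsewhere. These $m$ functions are orthogonal in $L_2(\nu)$, with squared norms at least $b^3/(3nJ)$. By Lemma A.1, every $g$ in their span satisfies $\|g\|_0^2\gtrsim\frac{b^2}{nJ}\|g\|_H^2$. For large $C_0$ this gives $\|g\|_0^2\ge\frac{2m}n\|g\|_H^2$.

The masses $\nu_j$ do not depend on $n$. For large $n$, with probability at least $1/2$, every $\xi_j$ is therefore sampled between $n\nu_j/2$ and $2n\nu_j$ times. On this event, form $S$ from the $n$ sample points, and let $I$ index those lying in $\{\xi_1,\dots,\xi_J\}$. Then (13) applies to every $g$ in the span, so $S_{II}$ has $m$ eigenvalues of size at least $1/2$. The conditional variance of $f_{D,\lambda}$, integrated with respect to $\nu$, is at least

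$$\frac{\sigma^2}{2n}\sum_{i\in I}\sum_jS_{ij}^2\ge\frac{\sigma^2m}{8n}.\qquad∎$$

## A Auxiliary Results

Let $r=s+d/2$, and fix an integer $\bar r>r$ and a constant $K$. An *atom of level* $l\in\mathbb N_0$ is a smooth function $\psi$ that is supported in a ball of radius $K2^{-l}$ and satisfies $|D^j\psi|\le K2^{l(j-s)}$ for $j\le\bar r$. The following estimate is standard.

**A.1 Lemma.** *Let $(\psi_i)$ be finitely many atoms such that each point lies in the supports of at most $K$ atoms of any one level. Then $\|\sum_i\theta_i\psi_i\|_H^2\le C_K\sum_i\theta_i^2$.*

*Proof.* We may use the standard Sobolev norms. Let $u_l$ be the part of the sum of level $l$, and let $c_l^2$ be the sum of its squared coefficients. Bounded overlap gives $\|D^ju_l\|_{L_2(\mathbb R^d)}\lesssim2^{l(j-r)}c_l$ for $j\le\bar r$. With $\epsilon:=\min\{r,\bar r-r\}$, interpolation yields $\|u_l\|_{H^{r\pm\epsilon}}\lesssim2^{\pm l\epsilon}c_l$. Hence, for $l\le l'$,

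$$|\langle u_l,u_{l'}\rangle_{H^r}|\le\|u_l\|_{H^{r+\epsilon}}\|u_{l'}\|_{H^{r-\epsilon}}\lesssim2^{-\epsilon(l'-l)}c_lc_{l'}.$$

Summing over $l$ and $l'$ proves the claim. ∎

The next lemma is a directional form of the van Trees inequality [7].

**A.2 Lemma.** *Let $\psi_1,\dots,\psi_J$ be bounded and $f_\theta:=\sum_j\theta_j\psi_j$. Draw the $\theta_j$ independently from the density $b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$. Then draw $D$ with $x_i\sim\nu$ and $y_i\sim\mathcal N(f_\theta(x_i),\sigma^2)$. For every $L_2(\nu)$-valued learning method, every $e\in L_2(\nu)$, and every $c\in\mathbb R^J\setminus\{0\}$,*

$$\mathbb E\langle f_D-f_\theta,e\rangle_\nu^2\ge\frac{\langle f_c,e\rangle_\nu^2}{n\sigma^{-2}\|f_c\|_0^2+\pi^2b^{-2}|c|^2}.$$

*Proof.* Assume that the left side is finite. Let $Z$ be the derivative, with respect to $\theta$ in direction $c$, of the logarithm of the joint density of $(\theta,D)$. Then $\mathbb EZ^2$ equals the denominator. The prior vanishes on the boundary of the cube, so integration by parts gives $\mathbb E[Z\langle f_D-f_\theta,e\rangle_\nu]=\langle f_c,e\rangle_\nu$. Now apply the Cauchy–Schwarz inequality. ∎

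Finally, we recall the wavelet description of Sobolev and Hölder spaces, see [16].

**A.3 Theorem.** *Take a sufficiently smooth, compactly supported orthonormal wavelet system on $\mathbb R^d$, with scaling functions at level $0$. Let $(\psi_j)$ enumerate its elements, normalized as $2^{-ls}\psi(2^l\cdot-m)$. Then $(\psi_j)$ is a Riesz basis of $H^{s+d/2}$. If $s\notin\mathbb N$, then $\|\sum_j\theta_j\psi_j\|_{C^s}\asymp\sup_j|\theta_j|$.*
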